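# VARIABLE METRIC PROXIMAL POINT ALGORITHMS WITH METRICS THAT DEPEND ON THE ITERATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For maximal monotone inclusions in $\mathbb R^n$, $n\ge2$, we study the inexact variable metric proximal point algorithm of Parente, Lotito, and Solodov when the metric is a prescribed $C^2$ function of the current iterate, with eigenvalues bounded away from zero and infinity. The algorithm converges locally, from a neighborhood of the solution that does not depend on the operator, if and only if the metric is a Hessian up to a positive scalar function. It converges globally, for all solvable problems and all admissible parameters, if and only if the metric is constant up to such a function. In both cases, failure already occurs for exact steps and strongly monotone affine operators. We also show that the variable metric proximal Newton method of those authors can fail to converge on a strongly monotone linear equation in three unknowns.

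**Key words.** proximal point methods, variable metric, maximal monotone operators, Hessian metrics, Bregman distance

**AMS subject classifications.** 90C30, 90C33, 47H05

## 1. Introduction.

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. We are concerned with the inclusion

$$0\in T(z).\tag{1.1}$$

In its exact form, the variable metric version of the proximal point method [11] obtains $z^{k+1}$ from

$$0\in c_kM_kT(z^{k+1})+z^{k+1}-z^k,\tag{1.2}$$

where $c_k>0$ and $M_k$ is symmetric positive definite. Parente, Lotito, and Solodov [10] combined (1.2) with the relative error criterion of [12]. They proved convergence for solvable problems when $c_k$ is bounded away from zero, the eigenvalues of $M_k$ stay in a compact subset of $(0,\infty)$, and

$$M_k\preceq(1+\eta_k)M_{k+1},\qquad \eta_k>0,\qquad\sum_k\eta_k<\infty.\tag{1.3}$$

Restrictions of this kind on the sequence of metrics have remained the usual hypothesis, including in recent work on degenerate and on learned metrics; see, e.g., [2, 3, 7, 8, 13].

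In the application given in [10, section 5], however, $M_k$ is computed from the Jacobian and the residual at $z^k$. Thus $M_k=M(z^k)$ for a matrix field $M(\cdot)$. Condition (1.3) then becomes an assumption on the unknown trajectory, and it is not verified in [10]. This raises the following question: *for which fields does the rule $M_k=M(z^k)$ guarantee convergence by itself?*

We answer it under the assumption, in force throughout sections 2–4, that

$$n\ge2,\qquad M\in C^2(\mathbb R^n),\qquad 0\prec\lambda_lI\preceq M(z)\preceq\lambda_uI\quad\forall z\in\mathbb R^n.\tag{1.4}$$

The field is fixed first, and the operator is arbitrary. We call $A=M^{-1}$ the metric.

Theorem 4.1 shows that the algorithm has a region of local convergence independent of the operator if and only if $\phi A$ is a Hessian for some positive function $\phi$. The same condition characterizes convergence of (1.2) from every starting point, with sufficiently small nonsummable steps, for solvable continuous strictly monotone equations. Theorem 4.2 shows that global convergence for all solvable problems and all admissible parameters holds if and only if some $\phi A$ is constant. Under (1.4), therefore, no field that changes the shape of the metric retains the full guarantee of the fixed metric method.

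The field used in [10, section 5] depends on the operator and needs a separate argument. In Theorem 5.1 we show that the resulting method, with the parameters of the experiments in [10], can fail on a strongly monotone linear equation.

The closest earlier result that we know is due to Alvarez, Bolte, and Brahic [1]. They showed that Hessian metrics are exactly those for which every vector field $z\mapsto z-p$ is a gradient, the potentials being Bregman distances. That result characterizes the metrics that admit one particular Lyapunov function. Our necessity statements assume only convergence, so they also exclude any other way of proving it. To our knowledge, no such statements were available.

The use of Bregman distances in our sufficiency proofs is standard [1, 4, 9], and conformal changes of Hessian metrics are familiar in information geometry [6]. The main new ingredient is Proposition 2.2, a Liouville-type result which reduces the question to planes.

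We finish with notation. We set $\kappa=\lambda_u/\lambda_l$, $A[u,w]=\langle A(z)u,w\rangle$, and $\|u\|_A^2=A[u,u]$. The derivative with respect to $z$ in the direction $u$ is $\partial_u$, and $\iota_v$ denotes insertion of $v$ as the first argument of a differential form. A *plane* is a two-dimensional affine subspace, and $J(x_1,x_2)=(-x_2,x_1)$.

## 2. Conformally Hessian metrics and their plane sections.

**Definition 2.1.** *The metric $A$ is* conformally Hessian *if $\phi A=\nabla^2h$ for some positive $\phi\in C^2(\mathbb R^n)$ and some $h\in C^4(\mathbb R^n)$. It is* conformally constant *if $h$ can be taken quadratic.*

For example, a diagonal metric is conformally Hessian exactly when its entries have the form $g_i(z_i)/\phi(z)$. Thus $\operatorname{diag}(2+\sin z_1,1)$ is conformally Hessian but not conformally constant, while $\operatorname{diag}(2+\sin(z_1+z_2),1)$ is neither.

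For a constant vector $v$, define the 1-form $\alpha_v=A[v,\cdot]$, so that

$$d\alpha_v(u,w)=\partial_uA[v,w]-\partial_wA[v,u].$$

By the Poincaré lemma, $\phi A$ is a Hessian if and only if all the forms $\phi\alpha_v$ are closed. This means that $\omega=d\log\phi$ satisfies

$$d\alpha_v=\alpha_v\wedge\omega\qquad\forall v.\tag{2.1}$$

Let $\Pi$ be a plane with affine coordinates $(x_1,x_2)$, and let $B=(b_{ij})$ be the matrix of the restriction of the form $A$ to $\Pi$. For this restriction, (2.1) is a nonsingular system of two linear equations for $\omega$. Its solution is $\omega_\Pi=\chi/\det B$, where

$$\begin{gathered}\chi=(b_{12}P_1-b_{11}P_2)\,dx_1+(b_{22}P_1-b_{12}P_2)\,dx_2,\\ P_1=\partial_1b_{12}-\partial_2b_{11},\qquad P_2=\partial_1b_{22}-\partial_2b_{12}.\end{gathered}\tag{2.2}$$

By uniqueness, $\omega_\Pi$ does not depend on the coordinates.

**Proposition 2.2.** *Under (1.4), the metric $A$ is conformally Hessian if and only if $d\omega_\Pi=0$ on every plane $\Pi$.*

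*Proof.* If $\phi A$ is a Hessian, then $\omega_\Pi$ is the restriction of $d\log\phi$ and is closed.

Conversely, suppose that all the forms $\omega_\Pi$ are closed. Call a point *regular* if (2.1) has a solution $\omega$ at that point. If all points are regular, then $\omega$ restricts to $\omega_\Pi$ on each plane. It is therefore $C^1$ by (2.2), and it is closed. Writing $\omega=d\log\phi$ gives the assertion. For $n=2$ all points are regular, so it remains to prove the same for $n\ge3$.

*Step 1: A test for regularity.* Fix $z$, and understand orthogonality with respect to $A(z)$. We claim that $z$ is regular if

$$d\alpha_e(f,g)+d\alpha_f(e,g)=0\quad\text{for all orthonormal }e,f,g.\tag{2.3}$$

Under (2.3), the quadratic form $q_g(u)=d\alpha_u(u,g)$ is a multiple of $A[u,u]$ on $g^\perp$. Since $q_g(g)=0$, the multiple equals the trace of $q_g$ relative to $A$, divided by $n-1$. It is thus a linear function $\omega(g)$ of $g$.

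Set $R(v,u,w)=(d\alpha_v-\alpha_v\wedge\omega)(u,w)$. Then $R(u,u,w)=0$ for $w\perp u$ and for $w=u$, hence for all $w$. As $R$ is also skew in its last two arguments, it is alternating. Its cyclic sum vanishes by the symmetry of $A$. Hence $R=0$, as claimed.

For $v\ne0$, define the 2-form

$$\Theta_v=\frac{\iota_v(\alpha_v\wedge d\alpha_v)}{A[v,v]^2}.$$

It is unchanged when $A$ is multiplied by a positive function, and it vanishes at regular points. Moreover, $\Theta_e(f,g)=d\alpha_e(f,g)$ for orthonormal $e,f,g$. Therefore $z$ is regular exactly when $\Theta_v(z)=0$ for all $v\ne0$. In particular, the set $U$ of nonregular points is open.

*Step 2: An identity on $U$.* Fix $z\in U$, and consider the plane $z+x_1u+x_2w$. Since $\omega_\Pi$ is closed,

$$(\det B)\,d\chi-d(\det B)\wedge\chi=0\quad\text{at }x=0.$$

The coefficient of $dx_1\wedge dx_2$ on the left is a polynomial in $(u,w)$. It therefore vanishes for complex $u,w$ as well, with all forms extended multilinearly.

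Take $u=e+if$ and $w=g$, where $e,f,g$ are orthonormal. At $x=0$ we have $b_{11}=b_{12}=0$ and $b_{22}=1$. Hence $\det B=0$, $\chi=P_1dx_2$, and $\partial_1\det B=\partial_1b_{11}$. We obtain

$$\partial_uA[u,u]\cdot d\alpha_u(u,g)=0.$$

Both factors are real analytic on the manifold of orthonormal triples. This manifold is connected if $n\ge4$. If $n=3$, it has two components, exchanged by $g\mapsto-g$. In either case, one of the factors vanishes identically. It is not the second, whose imaginary part is the left-hand side of (2.3).

Thus the cubic $\partial_uA[u,u]$ vanishes at every $e+if$, and by homogeneity on the whole complex cone $A[u,u]=0$. The quadratic polynomial $A[u,u]$ is irreducible, so it divides the cubic. There is consequently a real 1-form $\xi$ on $U$ such that

$$\partial_uA[u,u]=\xi(u)A[u,u]\qquad\forall u.\tag{2.4}$$

*Step 3: The form $\xi$ is closed.* At a point of $\Pi\cap U$, choose coordinates in which $B=I$. Comparing the coefficients of $u_1^3$ and $u_1u_2^2$ in (2.4) gives

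$$\xi_1=\partial_1b_{11}=\partial_1b_{22}+2\partial_2b_{12}.$$

By (2.2), $(\omega_\Pi)_1=\partial_2b_{12}-\partial_1b_{22}$. These relations and their counterparts for the second component yield

$$4\,\xi|_\Pi=2\,\omega_\Pi+3\,d\log\det B.\tag{2.5}$$

This identity is independent of the affine coordinates. It shows that $\xi$ is $C^1$ and closed.

Locally in $U$ we can thus write $\xi=-d\log\psi$, where $\psi\in C^2$ is unique up to a constant factor. The metric $K=\psi A$ satisfies

$$\partial_uK[u,u]=0\qquad\forall u.\tag{2.6}$$

*Step 4: The set $U$ is empty.* Fix $v\neq0$, and set $\beta=K[v,\cdot]$ and $m=K[v,v]$. Differentiating (2.6) with respect to $u$ at $u=v$ gives $dm=-2\partial_v\beta$. Hence

$$\partial_vm=0,\qquad\partial_vd\beta=0,\qquad\iota_vd\beta=\partial_v\beta-dm=3\partial_v\beta.$$

It follows that $m$, $d\beta$, and $\partial_v\beta$ are constant in the direction $v$. The same is then true of

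$$\Theta_v=m^{-2}(m\,d\beta-3\beta\wedge\partial_v\beta).$$

Suppose that $\bar z\in U$, normalize $\psi(\bar z)=1$, and take any $v$ with $\Theta_v(\bar z)\ne0$. The set of $t$ for which $\Theta_v(\bar z+tv)=\Theta_v(\bar z)$ is closed by continuity and open by what was just proved. So the entire line $\bar z+\mathbb Rv$ lies in $U$, and $\psi$ can be continued along it.

On this line $m$ is constant, and (1.4) gives $\|K\|\le\kappa m/\|v\|^2$. Thus $\beta$ is both bounded and affine in $t$. Hence $\partial_v\beta=0$ on the line, and $dm(\bar z)=0$.

We have shown that $\partial_wK[v,v]=0$ at $\bar z$ for all $w$ and for all $v$ in a nonempty open set. All first derivatives of $K$ therefore vanish at $\bar z$. This gives $\Theta_v(\bar z)=0$, a contradiction. ∎

The eigenvalue bounds cannot be dropped from Proposition 2.2. On $\mathbb R^3$, the metric

$$A[v,v]=\|v\|^2+(v_3+z_1v_2-z_2v_1)^2$$

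satisfies (2.4) with $\xi=0$, so every $\omega_\Pi$ is closed by (2.5). Yet $\alpha_v\wedge d\alpha_v\ne0$ for $v=(0,0,1)$. Equation (2.4) is known from the theory of quadratic line complexes; see [5].

The next two lemmas supply a Lyapunov function for each side of the alternative in Proposition 2.2.

**Lemma 2.3.** *Let $\phi A=\nabla^2h$, and set $D_p(z)=h(p)-h(z)-\langle\nabla h(z),p-z\rangle$. Then*

$$\nabla D_p(z)=\nabla^2h(z)(z-p),\qquad\nabla^2D_p(z)=\nabla^2h(z)+\nabla^3h(z)[z-p].\tag{2.7}$$

*The function $D_p$ increases strictly along rays from $p$, and $\{z':D_p(z')\le D_p(z)\}$ is compact for every $z$.*

*Proof.* Differentiation gives (2.7), and monotonicity along rays follows.

Let $z\ne p$ and $\|z'-p\|>e^{\pi\kappa}\|z-p\|$. Join $z$ to $z'$ by a path $p+r(t)u(t)$, $t\in[0,1]$, with $\|u\|=1$, $\|\dot u\|\le\pi$, and $\dot r/r>\pi\kappa$. The derivative of $D_p$ along the path is

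$$\phi r\big(\dot rA[u,u]+rA[u,\dot u]\big)\ge\phi r^2\Big(\frac{\dot r}{r\lambda_u}-\frac\pi{\lambda_l}\Big)>0.$$

Hence $D_p(z')>D_p(z)$, which proves compactness. ∎

The second lemma amounts to computing the first Lyapunov coefficient of a weak focus.

**Lemma 2.4.** *On a plane $\Pi$, suppose that $d\omega_\Pi=\gamma\,dx_1\wedge dx_2$ at $x=0$, with $\gamma>0$. Set*

$$X(x)=-B(x)^{-1}Jx.\tag{2.8}$$

*Then there is $V\in C^2(\mathbb R^2)$, vanishing at $0$ and strictly increasing along rays from $0$, such that $\langle\nabla V,X\rangle>0$ in a punctured neighborhood of $0$.*

*Proof.* Let $\alpha=\langle B(x)x,dx\rangle$ and $\nu=x_1dx_2-x_2dx_1$. The definition of $\omega_\Pi$ and the symmetry of $B$ give $d\alpha=\alpha\wedge\omega_\Pi$.

Choose a polynomial $q$ of degree at most two, with $q(0)=0$, such that $\omega_\Pi-dq=\frac\gamma2\nu+o(\|x\|)$. Then

$$d(e^q\alpha)=e^q\alpha\wedge(\omega_\Pi-dq)=g\,dx_1\wedge dx_2,\qquad g(x)=\tfrac\gamma2\langle B(0)x,x\rangle+o(\|x\|^2).$$

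The homotopy formula of the Poincaré lemma reads

$$e^q\alpha=dV+\Big(\int_0^1t\,g(tx)\,dt\Big)\nu,\qquad V(x)=\int_0^1t\,e^{q(tx)}\langle B(tx)x,x\rangle\,dt.$$

Applying both sides to the vector $x$ gives $\langle\nabla V(x),x\rangle>0$ for $x\ne0$. Now apply them to $X$. We have $\alpha(X)=0$ and $\nu(X)=-\langle B^{-1}Jx,Jx\rangle<0$, while $g>0$ in a punctured neighborhood of $0$. The claim follows. ∎

## 3. The algorithm.

The following is [10, Algorithm 3.1] with the metric evaluated at the current iterate. It uses the enlargement

$$T^\varepsilon(z)=\{v:\langle w-v,y-z\rangle\ge-\varepsilon\ \ \forall y\in\mathbb R^n,\ \forall w\in T(y)\}.$$

**Algorithm 3.1.** Fix $z^0\in\mathbb R^n$, $\underline c>0$, and $\bar\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, set $M_k=M(z^k)$ and $A_k=M_k^{-1}$, and proceed as follows.

**Proximal step:** For some $c_k\ge\underline c$ and $\sigma_k\in[0,\bar\sigma)$, compute $\hat z^k$, $\varepsilon_k\ge0$, and $\hat v^k\in T^{\varepsilon_k}(\hat z^k)$ with

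$$\|c_kM_k\hat v^k+\hat z^k-z^k\|_{A_k}^2+2c_k\varepsilon_k\le\sigma_k^2\big(\|c_kM_k\hat v^k\|^2_{A_k}+\|\hat z^k-z^k\|^2_{A_k}\big).\tag{3.1}$$

**Update:** Stop if $\hat z^k=z^k$. Otherwise, for some $\tau_k\in[1-\theta,1+\theta]$, set

$$z^{k+1}=z^k+d^k,\qquad d^k=-\tau_ka_kM_k\hat v^k,\qquad a_k=\frac{\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k}{\|\hat v^k\|_{M_k}^2}.$$

The choice $\sigma_k=0$, $\tau_k=1$ gives the exact iteration (1.2). Termination occurs only at a zero of $T$, and we count it as convergence.

As in [10], expanding the square in (3.1) gives

$$\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k\ge\frac{1-\bar\sigma^2}{2c_k}\big(c_k^2\|\hat v^k\|_{M_k}^2+\|\hat z^k-z^k\|^2_{A_k}\big).$$

Consequently,

$$a_k\ge\tfrac12(1-\bar\sigma^2)\underline c,\qquad a_k\|\hat v^k\|_{M_k}\ge(1-\bar\sigma^2)\|\hat z^k-z^k\|_{A_k},\qquad\varepsilon_k\le\langle\hat v^k,z^k-\hat z^k\rangle.\tag{3.2}$$

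If $0\in T(z^*)$, then $\langle\hat v^k,\hat z^k-z^*\rangle\ge-\varepsilon_k$, and hence

$$\langle A_kd^k,z^k-z^*\rangle\le-\tau_k^{-1}\|d^k\|^2_{A_k}.\tag{3.3}$$

Since $\tau_k<2$, the step does not increase the distance to $z^*$ in the norm $\|\cdot\|_{A_k}$. In particular,

$$\|z^{k+1}-z^*\|\le\sqrt\kappa\,\|z^k-z^*\|.\tag{3.4}$$

We next show that strongly monotone linear operators can make the iteration follow the planar field (2.8). Given a plane $\Pi$, take orthonormal coordinates $z=(x,y)\in\mathbb R^2\times\mathbb R^{n-2}$ with $\Pi=\{y=0\}$. The variable $y$ is absent if $n=2$. In block notation, $B(x)=A_{11}(x,0)$. Define

$$F_\rho(x,y)=\big((J+\rho I)x,\ y/\rho\big),\qquad\mathcal C_\rho=\{(x,y):\|y\|\le3\kappa\rho\|x\|\},$$

$$G=A_{11}^{-1}A_{12},\qquad\Gamma(z)=x+G(z)y,\qquad\Phi_c(x)=\big(I+cB(x)^{-1}J\big)^{-1}x.$$

**Proposition 3.2.** *Let $0<\rho\le1/(15\kappa^2)$, $0<c\le1$, and $z\in\mathcal C_\rho$. Let $z^+$ solve $z^++cM(z)F_\rho(z^+)=z$.*

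1. *We have $z^+\in\mathcal C_\rho$. The norms of $z$, $z^+$, $\Gamma(z)$, and $\Gamma(z^+)$ are bounded by multiples of one another, with constants depending only on $\lambda_l$ and $\lambda_u$.*
2. *If one of these norms is at most $R$, then, with constants depending only on $R$ and the field $M$,*

$$\Gamma(z^+)=\Phi_c(\Gamma(z))+O(c\rho)=\Gamma(z)+cX(\Gamma(z))+O\big(c(c+\rho)\big).\tag{3.5}$$

*Proof.* The two blocks of the equation for $z^+=(x^+,y^+)$ give

$$\|x\|\le(1+2c\lambda_u)\|x^+\|+\frac{c\lambda_u}\rho\|y^+\|,\qquad\|y\|\ge\Big(1+\frac{c\lambda_l}\rho\Big)\|y^+\|-2c\lambda_u\|x^+\|.$$

Put $C=3\kappa$. Since $\|y\|\le C\rho\|x\|$,

$$\big(1+c\lambda_l/\rho-Cc\lambda_u\big)\|y^+\|\le\big(C\rho+2C\rho c\lambda_u+2c\lambda_u\big)\|x^+\|.$$

Because $(C^2+2C)\rho\le1$, the coefficient on the right is at most $C\rho$ times the one on the left. Thus $z^+\in\mathcal C_\rho$, and it follows that

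$$\|z^+-z\|\le c\lambda_u(2+C)\|z^+\|.\tag{3.6}$$

Also $\|G\|\le\kappa$, so $\|\Gamma(z)-x\|\le3\kappa^2\rho\|x\|\le\|x\|/5$ on $\mathcal C_\rho$. Together with (3.4) and (3.6), this proves item 1.

The first block of $A(z)(z^+-z)=-cF_\rho(z^+)$ can be written as

$$\Gamma(z^+)-\Gamma(z)=-cA_{11}(z)^{-1}(J+\rho I)x^++\big(G(z^+)-G(z)\big)y^+.$$

The last term is $O(c\rho)$ by (3.6). Furthermore, $z=(\Gamma(z),0)+O(\rho)$ and $x^+=\Gamma(z^+)+O(\rho)$. Hence

$$\big(I+cB(\Gamma(z))^{-1}J\big)\Gamma(z^+)=\Gamma(z)+O(c\rho).$$

The inverse of the matrix on the left has norm at most $\sqrt\kappa$, since $J$ is skew. This gives (3.5). ∎

## 4. Convergence analysis.

We begin with local convergence and with convergence for small steps.

**Theorem 4.1.** *Under (1.4), the following are equivalent:*

1. *The metric $A$ is conformally Hessian.*
2. *For every $p\in\mathbb R^n$ and $\theta\in(0,1)$ there is $r>0$ with the following property. For every maximal monotone $T$ with $0\in T(p)$, every sequence generated by Algorithm 3.1 with this $\theta$ and with $\|z^0-p\|\le r$ converges to a zero of $T$.*
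3. *For every continuous strictly monotone $T:\mathbb R^n\to\mathbb R^n$ with a zero, and every $z^0$, there is $\bar c>0$ such that (1.2), with $M_k=M(z^k)$, converges to that zero whenever $0<c_k\le\bar c$ and $\sum_kc_k=\infty$.*

*If item 1 fails, there is a point $p$ with the following property. For every $r>0$, there exist a strongly monotone affine $T$ with $T(p)=0$ and a point $z^0$ with $\|z^0-p\|\le r$ such that the exact iterates satisfy $\inf_k\|z^k-p\|>0$ for every choice of $c_k\in(0,1]$.*

*Proof.* *Item 1 implies item 2.* By (2.7) and continuity, there are $\eta>0$ and a closed ball $\mathcal B$, with center $p$ and radius $R>0$, such that

$$\frac1{1+\theta}\nabla^2h(z)-\frac12\nabla^2D_{z^*}(\zeta)\succeq\eta I\qquad\forall z,\zeta,z^*\in\mathcal B.$$

Multiply (3.3) by $\phi(z^k)$ and use Taylor's formula. If $z^k,z^{k+1}\in\mathcal B$ and $z^*\in\mathcal B$ is a zero of $T$, we obtain

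$$D_{z^*}(z^{k+1})\le D_{z^*}(z^k)-\eta\|d^k\|^2.\tag{4.1}$$

Choose $\ell>0$ so small that $L=\{z\in\mathcal B:D_p(z)\le\ell\}$ lies within distance $R/\sqrt\kappa$ of $p$. This neighborhood of $p$ does not depend on $T$. By (3.4) and (4.1), a sequence starting in $L$ remains there, and $d^k\to0$.

From (3.2) we get $\hat v^k\to0$, $\hat z^k-z^k\to0$, and $\varepsilon_k\to0$. Let $\bar z\in L$ be an accumulation point. Passing to the limit in the definition of $T^{\varepsilon_k}$ and using maximality gives $0\in T(\bar z)$. By (4.1), $D_{\bar z}(z^k)$ is nonincreasing, so it tends to zero. Hence $z^k\to\bar z$.

*Item 1 implies item 3.* Let $z^*$ be the zero, and set $D=D_{z^*}$ and $g(z)=\langle T(z),z-z^*\rangle$. The set $L=\{D\le D(z^0)\}$ is compact by Lemma 2.3.

If $z^k\in L$, then (3.4) places $z^{k+1}$ in a fixed compact ball, so $d^k=z^{k+1}-z^k=O(c_k)$. By (1.2) and (2.7), for some $\zeta$ between $z^k$ and $z^{k+1}$,

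$$D(z^{k+1})=D(z^k)-c_k\phi(z^k)g(z^{k+1})+\big\langle\big(\tfrac12\nabla^2D(\zeta)-\nabla^2h(z^k)\big)d^k,d^k\big\rangle.$$

For small $\bar c$, the last term is nonpositive when $z^{k+1}$ is in a sufficiently small fixed neighborhood of $z^*$. Outside that neighborhood it is $O(c_k^2)$, while $g(z^{k+1})$ is bounded below by a positive constant. Decreasing $\bar c$ if necessary, we have in both cases

$$D(z^{k+1})\le D(z^k)-\tfrac12c_k\phi(z^k)g(z^{k+1}).$$

So the iterates stay in $L$, and $\liminf_kg(z^k)=0$. A subsequence converges to $z^*$, and the monotonicity of $D(z^k)$ gives $z^k\to z^*$.

*Failure of item 1.* It suffices to prove the last assertion, since it contradicts both item 2 and item 3.

By Proposition 2.2, $d\omega_\Pi(p)\ne0$ for some plane $\Pi$ and some $p\in\Pi$. Use the coordinates of section 3 with origin at $p$, oriented so that Lemma 2.4 applies. Decrease $r$ so that $\langle\nabla V,X\rangle>0$ for $0<\|x\|\le r$, and set $2\ell=\min_{\|x\|=r}V(x)$. Then $\mathcal R=\{\ell\le V\le2\ell\}$ is a compact subset of this punctured disc.

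We claim that, for small $\rho$ and $\bar c$, the closed set

$$\Omega=\{z\in\mathcal C_\rho:V(\Gamma(z))\ge\ell\}$$

is invariant under every exact step for $F_\rho$ with $c\le\bar c$.

Suppose that $z\in\Omega$ and $V(\Gamma(z^+))<\ell$. Then $\|\Gamma(z^+)\|\le r$, so (3.5) applies. It gives first $V(\Gamma(z))\le\ell+O(c)$, whence $\Gamma(z)\in\mathcal R$. It then gives

$$V(\Gamma(z^+))\ge V(\Gamma(z))+c\Big(\min_{\mathcal R}\langle\nabla V,X\rangle-O(c+\rho)\Big)\ge\ell,\tag{4.2}$$

a contradiction. This proves the claim.

The set $\Omega$ omits the origin and contains $(x,0)$ whenever $\|x\|=r$. Taking $T=\bar cF_\rho$ completes the proof. ∎

For a conformally Hessian metric, the field (2.8) preserves a Bregman distance. We now show that, unless $h$ is quadratic, steps of finite length can increase that distance repeatedly.

**Theorem 4.2.** *Under (1.4), the following are equivalent:*

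1. *The metric $A$ is conformally constant.*
2. *For every maximal monotone $T$ with a zero, every sequence generated by Algorithm 3.1 converges to a zero of $T$.*

*If item 1 fails, there exist a strongly monotone affine $T$, a starting point, and a positive sequence $\{c_k\}$ taking at most two values, for which the exact iterates stay bounded away from the solution.*

*Proof.* Suppose that $M(z)=\phi(z)\bar M$. By (1.4), $\phi$ is bounded away from zero. Multiplying (3.1) by $\phi(z^k)$ shows that any run is also a run with the constant matrix $\bar M$ and the parameters $c_k\phi(z^k)$. A constant sequence satisfies (1.3), so item 2 follows from [10, Theorem 4.2], the convergence result recalled in section 1.

Now suppose that item 1 fails. If $A$ is not conformally Hessian, Theorem 4.1 applies with $c_k\equiv1$. We may therefore assume that $\phi A=\nabla^2h$ and $\nabla^3h(\bar z)\ne0$ for some $\bar z$.

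The cubic form $\nabla^3h(\bar z)[v,v,v]$ is odd and nonzero, so it is not constant on the unit sphere of $A(\bar z)$. That sphere is connected. Hence there are $A(\bar z)$-orthogonal vectors $v,w$ with $\nabla^3h(\bar z)[v,v,w]\ne0$. Multiplying $w$ by a suitable scalar, we arrange that

$$\nabla^3h(\bar z)[v,v,w]>\nabla^2h(\bar z)[v,v].\tag{4.3}$$

Use the coordinates of section 3 with origin at $p=\bar z-w$ and with $\Pi$ spanned by $v$ and $w$. Write $\bar z=(\bar x,0)$, let $D$ be the restriction of $D_p$ to $\Pi$, and set $\ell=D(\bar x)>0$. Since $\nabla D(x)=\phi B(x)x$, we have $\langle\nabla D,X\rangle=0$. In particular, $X(\bar x)$ is a nonzero multiple of $v$.

The vector $d=\Phi_c(\bar x)-\bar x$ satisfies $d=cX(\bar x)+O(c^2)$ and $\langle B(\bar x)d,\bar x+d\rangle=0$. By (2.7),

$$D(\Phi_c(\bar x))-\ell=\tfrac12\big(\nabla^3h(\bar z)[d,d,w]-\nabla^2h(\bar z)[d,d]\big)+o(c^2).$$

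By (4.3), this is positive for some $c=c^*\in(0,1]$. Choose an open disc $\mathcal N$ around $\bar x$ and $\eta>0$ such that

$$D(\Phi_{c^*}(x))\ge\ell+2\eta\qquad\forall x\in\mathcal N.\tag{4.4}$$

By Lemma 2.3, for small $\eta$ the set $\mathcal R=\{|D-\ell|\le2\eta\}$ is compact and omits the origin. The ray through $\bar x$ meets $\{D=\ell\}$ only at $\bar x$. After decreasing $\eta$, we can therefore find an open sector $\Sigma$ around this ray with $\mathcal R\cap\Sigma\subset\mathcal N$.

Let $\psi$ be a smooth periodic function of the polar angle, with $|\psi|\le1$ and with $\psi'<0$ outside $\Sigma$. Set $V=D+\eta\psi$. The polar angle decreases strictly along $X$, so $\langle\nabla V,X\rangle>0$ on the compact set $\mathcal R\setminus\Sigma$.

Apply the exact iteration to $F_\rho$, with $c_k=c^*$ if $\Gamma(z^k)\in\mathcal N$ and $c_k=c$ otherwise. We claim that, for small $c$ and $\rho$, the set

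$$\Omega=\{z\in\mathcal C_\rho\setminus\{0\}:V(\Gamma(z))\ge\ell\}$$

is invariant. Let $z\in\Omega$. By Proposition 3.2, $z^+\in\mathcal C_\rho\setminus\{0\}$.

If $\Gamma(z)\in\mathcal N$, then (3.5) and (4.4) give $V(\Gamma(z^+))\ge\ell+\eta-O(\rho)\ge\ell$.

Otherwise, suppose that $V(\Gamma(z^+))<\ell$. Then $D(\Gamma(z^+))<\ell+\eta$, so $\Gamma(z^+)$ lies in a fixed bounded set, and (3.5) yields

$$\ell-\eta\le D(\Gamma(z))\le\ell+\eta+O(c).$$

Thus $\Gamma(z)\in\mathcal R\setminus\Sigma$. The estimate (4.2), with $\mathcal R\setminus\Sigma$ in place of $\mathcal R$, gives a contradiction.

Finally, $\Omega$ contains $(\Phi_{c^*}(\bar x),0)$. It is bounded away from the origin because $D(\Gamma(z))\ge\ell-\eta>0$ on it. ∎

Theorem 4.2 uses the freedom to vary $c_k$. If only constant sequences $\{c_k\}$ are allowed, the class of globally convergent metrics lies between the two classes of Definition 2.1. We do not determine it here.

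## 5. The variable metric proximal Newton method.

In this section the metric is built from the operator, and (1.4) is no longer assumed.

### 5.1. Description of the method.

For a square matrix $H$, let $S(H)$ be the symmetric matrix given by

$$S(H)_{ij}=-H_{ij}\quad(i<j),\qquad S(H)_{ii}=\sum_{j\ne i}|S(H)_{ij}|.$$

It is diagonally dominant, hence positive semidefinite. To solve a smooth monotone equation $F(z)=0$, the method of [10, section 5] sets $A_k=I+c_kS(\nabla F(z^k))$ and computes

$$(c_k\nabla F(z^k)+A_k)d^k=-c_kF(z^k),\qquad A_k(z^{k+1}-z^k)=-c_kF(z^k+d^k).\tag{5.1}$$

The first system is triangular and the second is symmetric. The experiments in [10] use

$$c_k=\sqrt{2/\|F(z^k)\|}.\tag{5.2}$$

If $F(z)=Hz$, then $z^{k+1}=z^k+d^k$, and (5.1) is the exact iteration (1.2) with $M_k=A_k^{-1}$. In terms of the residual $v=Hz$, it reads

$$v^+=v-HN(v)v^+,\qquad N(v)=\big(S(H)+\mu(v)I\big)^{-1},\qquad\mu(v)=\sqrt{\|v\|/2}.\tag{5.3}$$

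### 5.2. A linear equation on which the method fails.

**Theorem 5.1.** *There exist a strongly monotone linear map $F:\mathbb R^3\to\mathbb R^3$ and a nonempty open set of starting points from which the iterates of (5.1)–(5.2) remain in a compact set that does not contain the solution.*

*Proof.* *Step 1: The operator.* Let $e=(1,2,3)/\sqrt{14}$, and set

$$S=S(ee^\top)=(e_1+e_2+e_3)\operatorname{diag}(e)-ee^\top.$$

No eigenvector of $S$ is orthogonal to $e$. Indeed, such a vector would be an eigenvector of $\operatorname{diag}(e)$, hence a multiple of a coordinate vector.

Introduce orthonormal coordinates $v=(x,y)\in\mathbb R^2\times\mathbb R$, with $y=\langle e,v\rangle$, in which

$$S=\begin{pmatrix}\Lambda&s\\s^\top&*\end{pmatrix},\qquad\Lambda=\operatorname{diag}(q_2,q_1).$$

No eigenvector of $\Lambda$ is orthogonal to $s$, so $m:=s_1s_2(q_2-q_1)/4$ is nonzero. Reversing one axis if necessary, we assume that $m>0$.

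In these coordinates, let $F$ have the matrix

$$H=\begin{pmatrix}\rho(\delta I-J)&0\\0&1\end{pmatrix},$$

where $\delta,\rho>0$ will be chosen in that order. This map is strongly monotone. The matrix $S(H)$ is still formed in the original coordinates, and $S(H)=S+O(\rho)$.

*Step 2: The fast variable.* Write $r=\|x\|$, and define

$$g(x,y)=\langle s,(\Lambda+\mu(x,y)I)^{-1}x\rangle.$$

For $\rho=0$, block inversion gives $N_{21}x=-N_{22}\,g$, and (5.3) becomes

$$x^+=x,\qquad y^+=g+\frac{y-g}{1+N_{22}}.\tag{5.4}$$

Since $\mu^2\ge r/2$ and $|\partial_y\mu|\le1/(4\mu)$, we have

$$|g|\le\|s\|\sqrt{2r},\qquad|\partial_yg|\le\|s\|/\sqrt{2r}.$$

For large $r$, the equation $y=g(x,y)$ therefore has a unique solution $y_*(x)=O(\sqrt r)$, which is smooth in $x$. At that solution,

$$\Big|\frac{\partial y^+}{\partial y}\Big|=\frac{|1+N_{22}\partial_yg|}{1+N_{22}}<1.\tag{5.5}$$

Set $\mu_*=\mu(x,y_*(x))$. Still for $\rho=0$, at $v=(x,y_*(x))$ we have

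$$N(v)v=\big((\Lambda+\mu_*I)^{-1}x,\,0\big).\tag{5.6}$$

*Step 3: An annulus for the slow variable.* Consider the planar field

$$W(x)=(J-\delta I)(\Lambda+\mu_*I)^{-1}x.$$

It is a positive multiple of $JZ-\delta Z$, where $Z=x+Qx/\mu_*$ and $Q=\operatorname{diag}(q_1,q_2)$.

Put $\mu_0=\sqrt{r/2}$ and $u=x/r=(\cos\vartheta,\sin\vartheta)$. As $r\to\infty$, we have $\mu_*=\mu_0(1+O(1/r))$, and so $y_*=\sqrt{2r}\,\langle s,u\rangle+O(1)$. Hence

$$1-\frac{\mu_0}{\mu_*}=1-\Big(1+\frac{y_*^2}{r^2}\Big)^{-1/4}=\frac{\langle s,u\rangle^2}{2r}+O(r^{-3/2}).$$

The function $E(x)=\frac{2\sqrt2}5r^{5/2}+\langle Qx,x\rangle$ has gradient $2(\mu_0I+Q)x$. Therefore

$$\langle\nabla E,JZ\rangle=2\Big(1-\frac{\mu_0}{\mu_*}\Big)\langle Qx,Jx\rangle=rf(\vartheta)+O(\sqrt r),$$

where $f(\vartheta)=(q_2-q_1)\langle s,u\rangle^2u_1u_2$. The mean of $f$ is $m$.

Choose a periodic function $\psi$ with $\psi'=f-m$, and set $V=E-r\psi(\vartheta)$. The gradient of $r\psi(\vartheta)$ is bounded, and $Z=x+O(\sqrt r)$. Thus

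$$\langle\nabla V,JZ\rangle=mr+O(\sqrt r),\qquad\langle\nabla V,Z\rangle=\sqrt2\,r^{5/2}+O(r^2).\tag{5.7}$$

Neither $V$ nor $Z$ depends on $\delta$. The function $V$ is bounded on bounded sets and tends to infinity with $r$.

First choose $\ell_1$ so large that Step 2 applies on a neighborhood of $\{V\ge\ell_1\}$ and that $\langle\nabla V,JZ\rangle>0$ on $\{V=\ell_1\}$. Next choose $\delta>0$ so small that $\langle\nabla V,W\rangle>0$ on this compact level set. Finally, use (5.7) to choose $\ell_2>\ell_1$ such that $\langle\nabla V,W\rangle<0$ on $\{V=\ell_2\}$.

*Step 4: An invariant set.* Define

$$\Omega=\{(x,y):\ell_1\le V(x)\le\ell_2,\ |y-y_*(x)|\le\sqrt\rho\}.$$

On $\Omega$, the map (5.3) differs from (5.4) by $O(\rho)$. Its first block is $x^+=x+\rho(J-\delta I)(N(v)v^+)_1$, where the subscript denotes the $x$-component. By (5.5), (5.6), and compactness, there is $\gamma<1$ such that, uniformly on $\Omega$ for small $\rho$,

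$$|y^+-y_*(x^+)|\le\gamma\sqrt\rho+O(\rho),\qquad x^+=x+\rho W(x)+O(\rho^{3/2}).$$

For small $\rho$, the first estimate preserves the constraint on $y$. By the second, $V$ increases in a fixed neighborhood of $\{V=\ell_1\}$ and decreases in a fixed neighborhood of $\{V=\ell_2\}$. Elsewhere its change, which is $O(\rho)$, is too small to leave $[\ell_1,\ell_2]$.

So $\Omega$ is invariant. It is compact, has nonempty interior, and omits the origin. The set $H^{-1}\Omega$ has the same properties for the iterates $z^k$. ∎

In this example every subproblem is solved exactly, and both $c_k$ and the eigenvalues of $M_k$ stay in compact subsets of $(0,\infty)$. Every hypothesis of [10, Theorem 4.2] holds except (1.3). That condition is therefore not a consequence of the construction (5.1)–(5.2), and it has to be enforced separately if the theorem is to be applied.

## REFERENCES

[1] F. Alvarez, J. Bolte, and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim., 43 (2004), pp. 477–501.

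[2] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[3] P. L. Combettes and B. C. Vũ, *Variable metric forward-backward splitting with applications to monotone inclusions in duality*, Optimization, 63 (2014), pp. 1289–1318.

[4] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res., 18 (1993), pp. 202–226.

[5] E. V. Ferapontov and J. Moss, *Linearly degenerate partial differential equations and quadratic line complexes*, Comm. Anal. Geom., 23 (2015), pp. 91–127.

[6] T. Kurose, *On the divergences of 1-conformally flat statistical manifolds*, Tohoku Math. J., 46 (1994), pp. 427–433.

[7] X. Li, R. T. Rockafellar, and D. Sun, *Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization*, preprint, arXiv:2609.23519, 2026.

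[8] D. A. Lorenz, J. Marquardt, and E. Naldi, *The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas–Rachford*, preprint, arXiv:2302.13128, 2023.

[9] P. Mertikopoulos and W. H. Sandholm, *Riemannian game dynamics*, J. Econom. Theory, 177 (2018), pp. 315–364.

[10] L. A. Parente, P. A. Lotito, and M. V. Solodov, *A class of inexact variable metric proximal point algorithms*, SIAM J. Optim., 19 (2008), pp. 240–260.

[11] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[12] M. V. Solodov and B. F. Svaiter, *A unified framework for some inexact proximal point algorithms*, Numer. Funct. Anal. Optim., 22 (2001), pp. 1013–1035.

[13] Y. Suzuki and S. Ono, *Learning variable metrics for convergent proximal splitting algorithms*, preprint, arXiv:2610.22204, 2026.
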